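\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\spec}{\operatorname{sp}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\cU}{\mathcal U}
\newcommand{\cD}{\mathcal D}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\ \ }
\newcommand{\qed}{\hfill$\Box$}
\begin{document}

\begin{center}
{\LARGE\bf Robust Strictly Positive Real Synthesis for One-Parameter Polynomial and Quasi-Polynomial Families\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip 0.6cm
\noindent Abstract\quad Let $a(s,\lambda)$ be a real quasi-polynomial of order $n$ with delays in $[0,\tau]$, finitely many of them in the leading term, which depends polynomially, with degree $d\geq1$, on one parameter $\lambda\in[0,1]$. Suppose the family is stable, in the sense that $|a|/|1+s|^n$ is bounded away from zero for $\re s\geq0$. We construct a numerator $c(s,\lambda)$ of order $n$, with finitely many delays in $[0,\tau]$ and of degree at most $d-1$ in $\lambda$, such that $c/a$ is strictly positive real for every $\lambda$. Neither $d-1$ nor $\tau$ can be lowered in general. In particular, every stable segment of such quasi-polynomials has one fixed numerator. The case $d=1$, $\tau=0$ is the segment theorem of Yu and Wang. In that case we also obtain a closed formula for the numerator, and for $\tau=0$ and every $d$ we bound its margin explicitly.

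\smallskip
\noindent Keywords\quad Robust Stability, Strict Positive Realness, Polynomial Segment, Time-Delay Systems, Polynomial Parameter Dependence, Orthogonal Polynomials

\section{Introduction}

Convergence proofs in adaptive identification, like many criteria of absolute stability, require a certain transfer function to be strictly positive real (SPR). When its denominator is uncertain, the designer needs a numerator that works for all admissible denominators \cite{ADK90,DB87}.

Rational filters of unrestricted order were treated in \cite{ADK90}. Algebraic constructions of rational filters are given in \cite{MP01} for two polynomials and in \cite{BTV01} for ellipsoids, where the filter has degree less than twice that of the family. A polynomial numerator of the same order is harder to obtain. Yu and Wang \cite{YW02} (see also \cite{Wan02,YWA04}) showed that two monic Hurwitz polynomials of order $n$ have a common SPR numerator of order $n$ exactly when the segment between them is stable. A second proof, by convex separation and interpolation, appears in \cite{XXJ26}. For interval families the corresponding question has recently been settled: in the monic case stability guarantees a common numerator if and only if $n\leq9$ \cite{XDJ26,XDJ27}.

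The proofs of the segment theorem in \cite{XXJ26,YW02} work in a finite-dimensional coefficient space and use the affine dependence on the parameter. Both obtain the numerator through an argument by contradiction. They leave the following question.

\smallskip
\textit{Does the segment theorem survive time delays and nonlinear dependence on the parameter, and can the numerator be written down explicitly?}
\smallskip

We answer this question for polynomial dependence on one real parameter. The families may be of retarded or neutral type, the delays may be incommensurate, and the terms below the leading one may contain distributed delays. A stable family of degree $d$ in the parameter has an SPR numerator of degree at most $d-1$, with no increase in the order or in the largest delay (Theorem 1). For $d=1$ the numerator is thus independent of the parameter (Corollary 1). Without delays, its margin has an explicit bound, and for a segment it is computed from one orthogonal polynomial (Theorem 2). The degree $d-1$ is optimal when $n\geq2d$, and the delay bound is optimal for every order (Theorem 3).

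The numerator is built from a reproducing kernel for the weight $1/|a|^2$, regarded as a function of frequency and parameter together. For polynomials, such Bernstein--Szeg\H{o} weights in two variables were studied by Geronimo, Woerdeman, Iliev and Knese \cite{GI12,GI22,GIK13,GW04}. Lemmas 1 and 2 below adapt their parametrized Christoffel--Darboux kernels and their orthogonal splitting to spaces with delay. The main new step is Lemma 3, which turns this splitting into a numerator of degree $d-1$.

\section{Main Results}

Throughout, $n\geq1$ and $d\geq1$ are integers, $\tau\geq0$, and $j=\sqrt{-1}$. Let $Q^n_\tau$ be the set of quasi-polynomials
\begin{equation}\label{qp}
a(s)=\sum_{k=0}^n s^k\int_{[0,\tau]}e^{-ts}\,d\eta_k(t),
\end{equation}
where the $\eta_k$ are finite real Borel measures and $\eta_n$ has finite support. We say that $a$ has \emph{point delays} if every $\eta_k$ has finite support, and that $a$ is \emph{retarded} if $\eta_n$ is concentrated at $0$. The set of \emph{stable} quasi-polynomials is
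$$
H^n_\tau=\Bigl\{a\in Q^n_\tau:\ \inf_{\re s\geq0}\frac{|a(s)|}{|1+s|^n}>0\Bigr\}.
$$
A retarded $a$ with $\eta_n\neq0$ is stable exactly when it has no zero in $\re s\geq0$. In particular, $H^n_0$ consists of the real Hurwitz polynomials of order $n$. We write $Q^n_\tau[\lambda]_d$ for the polynomials in $\lambda$ of degree at most $d$ with coefficients in $Q^n_\tau$.

\head{Definition 1} For $a,c\in Q^n_\tau$, the quotient $c/a$ is \emph{strictly positive real} (SPR) if $a\in H^n_\tau$ and $\inf_{\omega\in\mathbb R}\re[c(j\omega)/a(j\omega)]>0$.

\medskip
For $\tau=0$ this is equivalent to the definition in \cite{YW02}, including the requirement that $c$ and $a$ have the same order. By the Poisson formula, the lower bound for $\re(c/a)$ extends to the right half plane. This gives the following fact.

\head{Property 1} If $c/a$ is SPR, then $c\in H^n_\tau$.

\medskip
Our main result is the following.

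\head{Theorem 1} Let $a\in Q^n_\tau[\lambda]_d$ with $a(\cdot,0)\in H^n_\tau$. The following conditions are equivalent.

(i) $a(\cdot,\lambda)\in H^n_\tau$ for all $\lambda\in[0,1]$.

(ii) There is $c\in Q^n_\tau[\lambda]_{d-1}$ such that
\begin{equation}\label{pos}
\inf_{\omega\in\mathbb R,\ \lambda\in[0,1]}
\frac{\re\bigl[c(j\omega,\lambda)\overline{a(j\omega,\lambda)}\bigr]}{(1+\omega^2)^n}>0 .
\end{equation}
When they hold, $c(\cdot,\lambda)/a(\cdot,\lambda)$ is SPR for every $\lambda\in[0,1]$. The coefficients of $c$ can be chosen with point delays, and also retarded if those of $a$ are retarded.

\medskip
When $d=1$, the quotient in (\ref{pos}) is affine in $\lambda$, so only the endpoints need to be checked.

\head{Corollary 1} Let $a,b\in H^n_\tau$. Some $c\in Q^n_\tau$ makes both $c/a$ and $c/b$ SPR if and only if $(1-\lambda)a+\lambda b\in H^n_\tau$ for all $\lambda\in[0,1]$. It can be chosen with point delays, and retarded if $a$ and $b$ are retarded.

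\medskip
Under (i), let $\alpha$ and $\beta$ be the infimum and supremum of $|a(j\omega,\lambda)|/|1+j\omega|^n$ over $\omega\in\mathbb R$ and $\lambda\in[0,1]$. Continuity in $\lambda$ and compactness give $0<\alpha\leq\beta<\infty$. Put $\kappa=\beta/\alpha$.

\head{Theorem 2} Let $\tau=0$ and assume (i).

(a) The numerator in Theorem 1 can be chosen so that
$$
\frac1{(n+1)\kappa^4}\leq\re\frac{c(j\omega,\lambda)}{a(j\omega,\lambda)}\leq(n+1)\kappa^2,
\qquad \omega\in\mathbb R,\ \lambda\in[0,1].
$$

(b) For a segment $(1-\lambda)a(s)+\lambda b(s)$, such a numerator is obtained as follows. Put $h=a\sqrt{b/a}$, with the principal square root. For $v\in\{a,b\}$, give the real polynomials of degree at most $n$ the inner product
$$
(p,q)_v=\frac1\pi\int_{\mathbb R}\frac{p(j\omega)\overline{q(j\omega)}}{\re[h(j\omega)\overline{v(j\omega)}]}\,\frac{d\omega}{1+\omega^2}.
$$
Let $p_v$ be a unit vector orthogonal to all $q$ with $q(1)=0$. Then the two equations
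\begin{equation}\label{closed}
c(s)v(-s)+c(-s)v(s)=2p_v(s)p_v(-s),\qquad v=a,b,
\end{equation}
have the same unique real solution $c$ of degree at most $n$. It has degree $n$ and satisfies the bounds in (a).

\head{Theorem 3} (a) If $d\geq2$ and $n\geq2d$, there is $a\in Q^n_0[\lambda]_d$ satisfying (i) for which no $c\in Q^n_\tau[\lambda]_{d-2}$ satisfies (\ref{pos}), whatever $\tau$ is.

(b) If $0\leq\tau'<\tau$, there is a retarded $a\in H^n_\tau$ for which no $c\in Q^n_{\tau'}$ makes $c/a$ SPR.

\medskip
We begin with (ii)$\Rightarrow$(i) in Theorem 1. Put $A=a/(1+s)^n$. Stability means that $A(\cdot,\lambda)$ is invertible among the bounded analytic functions on $\re s>0$. Since $c/(1+s)^n$ is bounded, (\ref{pos}) gives $|A|\geq\delta>0$ on the imaginary axis, for all $\lambda$. If $A(\cdot,\lambda)$ is invertible, its inverse therefore has norm at most $1/\delta$, and every $A(\cdot,\lambda')$ at distance less than $\delta$ from it is invertible too. Finitely many such steps from $\lambda=0$ cover $[0,1]$.

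The converse takes six lemmas, in all of which (i) is assumed. We first describe the numerator. Introduce
$$
z=\frac{1-s}{1+s},\qquad \theta=z^ne^{-\tau s},\qquad \lambda=\frac{2+\zeta+\zeta^{-1}}4,\quad|\zeta|=1 .
$$
Functions on $\re s>0$ are identified with functions on $|z|<1$. Let $\cH^2$ and $\cH^\infty$ be the Hardy spaces of the disc \cite{Gar81}, let $m$ be normalized arc length on the circle, and put $(f,g)=\int f\bar g\,dm$. On the imaginary axis, $dm=d\omega/[\pi(1+\omega^2)]$. For boundary functions write $f^\#=\theta\bar f$, and set
$$
\cK=\{f\in\cH^2:f^\#\in\cH^2\},\qquad
\cK_0=\{f\in\cK:f|_{z=0}=0\},\qquad \cK_1=\cK_0^\# .
$$
Then $1\in\cK$, $\cK_1=\cH^2\ominus\theta\cH^2$ and $\cK_0=z\cK_1$. For $\tau=0$, the space $\cK$ consists of the polynomials in $z$ of degree at most $n$, that is, of the quotients $p(s)/(1+s)^n$ with $\deg p\leq n$.

The operation $\#$ sends $s^ke^{-ts}/(1+s)^n$ to $(-s)^ke^{-(\tau-t)s}/(1+s)^n$. Hence
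$$
A(z,\zeta)=\sum_{k=-d}^dA_k(z)\zeta^k,\qquad A_k=A_{-k}\in\cK\cap\cH^\infty .
$$
By (i), $1/A(\cdot,\zeta)\in\cH^\infty$. Let $\cE$ be the Hilbert space of polynomials in $\zeta$ of degree at most $2d-1$ with coefficients in $\cK$, with inner product
$$
\langle F,G\rangle=\iint\frac{F\bar G}{|A|^2}\,dm(z)\,dm(\zeta).
$$
Let $\cE_0$ and $\cE_1$ be the subspaces with coefficients in $\cK_0$ and $\cK_1$. The space $\cF=\cE\ominus\cE_0$ has dimension $2d$. Choose an orthonormal basis $F_1,\dots,F_{2d}$ of $\cF$ and define
\begin{equation}\label{defC}
\sigma=\frac1{2d}\sum_{i=1}^{2d}|F_i|^2,\qquad
C=A\cdot S\Bigl[\frac{\sigma}{|A|^2}\Bigr],
\end{equation}
where the Schwarz integral $S[u](z)=\int\frac{y+z}{y-z}\,u(y)\,dm(y)$ acts in the first variable. The function $\sigma$ does not depend on the basis. The numerator will be $(1+s)^nC$ when $\tau=0$, and will be obtained from it by approximation when $\tau>0$.

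For a function $X$ of $\zeta$, scalar or vector valued, $\spec X\geq k$ means that its Fourier coefficients of index less than $k$ vanish. The notation $\spec X\leq k$ is analogous. Let $P$ be the projection onto $\cK_0$ that is orthogonal for $(\cdot,\cdot)$.

\head{Lemma 1} The operator $T(\zeta)f=P(f/|A(\cdot,\zeta)|^2)$ is invertible on $\cK_0$. Its inverse $B(\zeta)$ is a Laurent polynomial in $\zeta$ with exponents in $[-2d,2d]$.

\head{Proof} We have $\beta^{-2}\leq T(\zeta)\leq\alpha^{-2}$, so $B$ exists and is continuous in norm. Fix $\zeta$. For $|w|<1$ put
$$
k_w(z)=z\bar w\,\frac{A(z)\overline{A(w)}-A^\#(z)\overline{A^\#(w)}}{1-z\bar w}.
$$
This function is in $\cK_0$, because $k_w^\#=w[A^\#A(w)-AA^\#(w)]/(z-w)\in\cH^\infty$. For $f=zg$ with $g\in\cK_1$,
$$
\int\frac{f\,\overline{k_w}}{|A|^2}\,dm
=wA(w)\int\frac{g/A}{1-\bar zw}\,dm-wA^\#(w)\int\frac{\overline{g^\#/A}}{1-\bar zw}\,dm=f(w).
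$$
Here the first integral is given by Cauchy's formula, and the second vanishes because $g^\#(0)=0$. Thus $T(\zeta)k_w$ is the reproducing kernel $r_w$ of $\cK_0$ for $(\cdot,\cdot)$, which does not depend on $\zeta$. Now $B(\zeta)r_w=k_w$ has exponents in $[-2d,2d]$, and the $r_w$ span a dense subspace of $\cK_0$. \qed

\medskip
For $F\in\cE$ define
$$
\varphi_F(\zeta)=\frac{F(0,\zeta)}{A(0,\zeta)},\qquad
J_F(\zeta)=P\frac{F(\cdot,\zeta)}{|A(\cdot,\zeta)|^2},\qquad
(RF)(z,\zeta)=\zeta^{2d-1}F(z,1/\zeta).
$$
Since $A(z,1/\zeta)=A(z,\zeta)$, the map $R$ is a unitary involution of $\cE$. It preserves $\cE_0$ and $\cF$.

\head{Lemma 2} Let $\cG=\{F\in\cE:\spec\varphi_F\leq d-1,\ \spec J_F\leq-1\}$. Then $\cF$ is the orthogonal sum of $\cG$ and $R\cG$.

\head{Proof} For each $\zeta$ we have $F-A\varphi_F\in\cK_0$ and $P(A/|A|^2)=P(1/\bar A)=0$. Therefore
\begin{equation}\label{dec}
F=A\varphi_F+BJ_F,\qquad
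\langle F,G\rangle=\int\bigl[\varphi_F\overline{\varphi_G}+(BJ_F,J_G)\bigr]\,dm(\zeta).
\end{equation}
A function $F\in\cE$ lies in $\cF$ exactly when the Fourier coefficients of $J_F$ with indices $0,\dots,2d-1$ vanish. Also,
$$
R\cG=\{F\in\cE:\spec\varphi_F\geq d,\ \spec J_F\geq2d\}.
$$
So $\cG$ and $R\cG$ lie in $\cF$. If $F\in R\cG$, Lemma 1 gives $\spec BJ_F\geq0$, and (\ref{dec}) shows that $F$ is orthogonal to $\cG$.

Now let $F\in\cF$. Split the Fourier series as $\varphi_F=\varphi_-+\varphi_+$ and $J_F=J_-+J_+$, where
$$
\spec\varphi_-\leq d-1,\quad\spec\varphi_+\geq d,\quad\spec J_-\leq-1,\quad\spec J_+\geq2d .
$$
Put $F_\pm=A\varphi_\pm+BJ_\pm$. These functions take values in $\cK$, with $\spec F_-\leq2d-1$ and $\spec F_+\geq0$. Their sum is $F\in\cE$, so each belongs to $\cE$. Since $\varphi_{F_\pm}=\varphi_\pm$ and $J_{F_\pm}=J_\pm$, we get $F_-\in\cG$ and $F_+\in R\cG$. \qed

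\head{Lemma 3} For $|z|<1$, the function $C$ in (\ref{defC}) is a polynomial in $\lambda$ of degree at most $d-1$. Its Taylor coefficients in $z$ are real.

\head{Proof} Fix $|z|<1$ and $F\in\cG$. We suppress $\zeta$, and all integrals are in the variable $y$. Put
$$
u=\int\Bigl|\frac FA\Bigr|^2dm,\qquad
X=A(z)\int\Bigl|\frac FA\Bigr|^2\frac{y}{y-z}\,dm .
$$
We claim that
\begin{equation}\label{two}
\spec X\geq1-d,\qquad \spec\,(X-A(z)u)\leq d-1 .
\end{equation}
If $f\in\cK$, the function $(f(y)-f(z))/(y-z)$ is in $\cK_1$, since its image under $\#$ is $y(f^\#(y)-\theta(y)\overline{f(z)})/(1-\bar zy)$. It follows that
$$
D(y)=\frac{A(z)F(y)-A(y)F(z)}{y-z},\qquad
E(y)=\frac{A(z)F^\#(y)-A(y)F^\#(z)}{y-z}
$$
take values in $\cK_1$. Since $\spec F\geq0$ and $\spec F^\#\leq0$, we have $\spec D\geq-d$ and $\spec E\leq d$.

Writing $|F|^2=F\bar F$ and using $yD\in\cK_0$, we find
$$
X=(yD,J_F)+F(z)\int\frac{\overline{F/A}}{1-z\bar y}\,dm=(yD,J_F)+F(z)\overline{\varphi_F}.
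$$
Both terms have $\spec\geq1-d$, by the definition of $\cG$. Writing instead $|F|^2=F^\#\bar\theta F$ and using $E^\#\in\cK_0$, we find
$$
X-A(z)u=A(z)\int\Bigl|\frac FA\Bigr|^2\frac{z\,dm}{y-z}
=z(J_F,E^\#)+zF^\#(z)\int\frac{\bar y\,\overline{F^\#/A}}{1-z\bar y}\,dm .
$$
The last integral is zero, and $(J_F,E^\#)=\int J_F\bar\theta E\,dm$ has $\spec\leq d-1$. This proves (\ref{two}).

The function $u$ is real and smooth in $\zeta$. Write $u=u_-+u_0+u_+$, with $u_0$ constant, $\spec u_+\geq1$ and $u_-=\overline{u_+}$. With $A$ now evaluated at $z$, define
$$
C_F=2X-2Au_+-Au_0=A\bigl(S[\,|F/A|^2]+u_--u_+\bigr).
$$
By (\ref{two}), $C_F+Au_0=2X-2Au_+$ has $\spec\geq1-d$, while $C_F-Au_0=2(X-Au)+2Au_-$ has $\spec\leq d-1$. So $C_F$ is a Laurent polynomial with exponents in $[-d,d]$. Its extreme coefficients are $u_0A_d$ at $\zeta^d$ and $-u_0A_d$ at $\zeta^{-d}$. These cancel in $C_F(\zeta)+C_F(1/\zeta)$, which is therefore a polynomial in $\lambda$ of degree at most $d-1$.

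Sum these polynomials over an orthonormal basis of $\cG$ and divide by $2d$. By Lemma 2, the result is $C+j\gamma(\zeta)A$, where $\gamma$ is real and independent of $z$.

It remains to remove $\gamma$. The antiunitary map $F\mapsto\overline{F(\bar z,\bar\zeta)}$ and the unitary map $R$ both preserve $\cF$, so $\sigma(\bar z,\zeta)=\sigma(z,\zeta)$. Hence $C(\cdot,\zeta)$, like $A(\cdot,\zeta)$, has real Taylor coefficients. The operation $f(z)\mapsto\frac12(f(z)+\overline{f(\bar z)})$ thus sends $C+j\gamma A$ to $C$, and it does not raise the degree in the real variable $\lambda$. \qed

\medskip
When $\tau>0$ the space $\cK$ is infinite-dimensional, and we need control at high frequencies. Let $\Gamma\subset\mathbb R$ be the additive group generated by $\tau$ and by the finitely many delays in the leading term of $a(s,\lambda)$. For an interval $I$, let $\cW_I$ be the space of sums $\sum_{t\in\Gamma\cap I}w_te^{-ts}$ with $\sum|w_t|<\infty$. Let $\cH^p_+$ be the Hardy spaces of the right half plane. We use the standard facts that $\cH^2_+=\cH^2/(1+s)=\cH^2\cap L^2(d\omega)$, and that functions in $\cH^1_+$ have integral zero along the axis.

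Put $\cN=\cK\cap L^2(d\omega)=\cH^2_+\ominus\theta\cH^2_+$. By the Paley--Wiener theorem and the factorization $\theta=e^{-\tau s}z^n$, this space consists of the functions
\begin{equation}\label{N}
\int_0^\tau g(t)e^{-ts}\,dt+\frac{e^{-\tau s}p(s)}{(1+s)^n},\qquad g\in L^2(0,\tau),\quad\deg p<n .
\end{equation}
Finally put $\cU=\cW_{[0,\tau]}+\cN\subset\cK$. The sum is direct, because a nonzero almost periodic function is not in $L^2(d\omega)$. For $f\in\cU$, both $f$ and $f^\#$ are bounded and Lipschitz in $s$ on $\re s\geq0$. This follows from (\ref{N}), from $\cN^\#=\cN$, and from $(e^{-ts})^\#=z^ne^{-(\tau-t)s}$.

\head{Lemma 4} If $\tau>0$, every $F\in\cF$ has its coefficients in $\cU$.

\head{Proof} Identify elements of $\cE$ with their coefficient columns in $\cK^{2d}$. Then
$$
\langle f,g\rangle=\int g^*Wf\,dm,\qquad W_{lk}(\omega)=\int\frac{\zeta^{k-l}}{|A|^2}\,dm(\zeta),\qquad \beta^{-2}\leq W\leq\alpha^{-2}.
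$$
Let $A^\infty$ be the exponential sum that multiplies $s^n$ in (\ref{qp}). Then $A-A^\infty=O(1/|1+s|)$ on $\re s\geq0$, uniformly in $\zeta$. By almost periodicity, $\alpha\leq|A^\infty|\leq\beta$ on the axis. Define $W^\infty$ like $W$, with $A^\infty$ in place of $A$. Then $W-W^\infty\in L^2(d\omega)$.

The group $\Gamma$ has a basis $t_1,\dots,t_r$ that is linearly independent over $\mathbb Q$. By Kronecker's theorem, the points $(e^{-jt_1\omega},\dots,e^{-jt_r\omega})$ are dense in the $r$-torus. So $A^\infty$ extends to a trigonometric polynomial without zeros on this torus, and $1/|A^\infty|^2$ and $W^\infty$ extend smoothly. In particular, $1/|A^\infty|^2\in\cW_{\mathbb R}$ and $W^\infty=\sum_{t\in\Gamma}M_te^{-ts}$, with $M_t$ rapidly decreasing on $\Gamma\cong\mathbb Z^r$. The block matrix $M=(M_{t-t'})$, with $t,t'\in\Gamma\cap(0,\tau)$, is a compression of multiplication by $W^\infty$ on the torus. Hence $\beta^{-2}\leq M\leq\alpha^{-2}$ on $\ell^2$.

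We now use Jaffard's theorem \cite{Jaf90}: if a matrix indexed by $\mathbb Z^q$ is invertible on $\ell^2$ and its entries are $O((1+|k-l|)^{-N})$ for some $N>q$, then the entries of its inverse satisfy the same estimate. Embed the index set of $M$ in $\mathbb Z^{r+1}$, using the last coordinate for the position within a block, and extend $M$ by the identity. The theorem shows that $M^{-1}$ maps $\ell^1$ into $\ell^1$. Thus, for any $f_0,f_\tau\in\mathbb C^{2d}$, the system
$$
\sum_{t'\in\Gamma\cap(0,\tau)}M_{t-t'}f_{t'}=-M_tf_0-M_{t-\tau}f_\tau,\qquad t\in\Gamma\cap(0,\tau),
$$
has a unique summable solution. (The system may be empty.) For $f^\infty=\sum_{t\in\Gamma\cap[0,\tau]}f_te^{-ts}$ this means that
$$
W^\infty f^\infty=\overline{G_1}+e^{-\tau s}G_2,
$$
where $G_1$ and $G_2$ have entries in $\cW_{[0,\infty)}\subset\cH^\infty$. Since $(-1)^n\theta-e^{-\tau s}\in\cH^2_+$, it follows that
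$$
Wf^\infty=\overline{G_1}+(-1)^n\theta G_2+\rho,\qquad\rho\in L^2(d\omega)^{2d}.
$$
By the Riesz representation theorem, there is $g\in\cN^{2d}$ with $\int k^*Wg\,d\omega=\int k^*\rho\,d\omega$ for all $k\in\cN^{2d}$.

Let $e\in\cE_0\cap\cE_1$ and $k=e/(1-s^2)$. Both $e$ and $e^\#$ vanish at $s=1$. So $k$ and $k^\#=e^\#/(1-s^2)$ have entries in $\cH^2/(1+s)^2\subset\cH^1_+\cap\cH^2_+$. Consequently $k\in\cN^{2d}$, and $\int k^*\overline{G_1}\,d\omega=\int k^*\theta G_2\,d\omega=0$. We obtain
$$
\pi\langle f^\infty-g,e\rangle=\int k^*W(f^\infty-g)\,d\omega=\int k^*(\rho-Wg)\,d\omega=0 .
$$
Let $(f_0,f_\tau)$ run through a basis of $\mathbb C^{4d}$. This gives $4d$ vectors $f^\infty-g\in\cU^{2d}$ orthogonal to $\cE_0\cap\cE_1$. They are linearly independent, because their almost periodic parts are. As $\cE_0\cap\cE_1$ has codimension at most $4d$, they span its orthogonal complement, which contains $\cF$. \qed

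\head{Lemma 5} The function $\sigma$ is bounded above and bounded away from zero for $s=j\omega$, $|\zeta|=1$. If $\tau=0$, then
\begin{equation}\label{sig}
\frac{\alpha^4}{(n+1)\beta^2}\leq\sigma\leq(n+1)\beta^2 .
\end{equation}

\head{Proof} Put $\Phi=(F_1,\dots,F_{2d})/\sqrt{2d}$, so that $\sigma=\|\Phi\|^2=\|\Phi^\#\|^2$ on the axis. Fix $|z|<1$ and $|\zeta|=1$. For a closed subspace $\mathcal S\subset\cE$, let $K_{\mathcal S}$ be the squared norm of evaluation at $(z,\zeta)$ on $\mathcal S$. This quantity is additive over orthogonal sums. The antiunitary map $F\mapsto\zeta^{2d-1}F^\#$ sends $\cE$ onto itself and $\cE_0$ onto $\cE_1$. Hence
$$
2d\|\Phi\|^2+K_{\cE_0}=K_{\cE}=2d\|\Phi^\#\|^2+K_{\cE_1}.
$$
Since $\cE_0=z\cE_1$, we have $K_{\cE_0}=|z|^2K_{\cE_1}$. Comparison with the unweighted norm gives $K_{\cE_1}\geq2d\alpha^2(1-|\theta|^2)/(1-|z|^2)$. Therefore
\begin{equation}\label{cd}
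\|\Phi\|^2-\|\Phi^\#\|^2\geq\alpha^2(1-|\theta|^2),\qquad|z|<1 .
\end{equation}

Let $\tau>0$. By Lemma 4, $\sigma$ is bounded, and $\Phi$ and $\Phi^\#$ have a Lipschitz constant $L>0$ in $s$ that is independent of $\zeta$. Evaluate (\ref{cd}) at $s=x+j\omega$, with $\sigma$ taken at $j\omega$. This gives
$$
4Lx\sqrt\sigma+L^2x^2\geq\alpha^2(1-e^{-2\tau x}).
$$
Dividing by $x$ and letting $x\downarrow0$, we get $\sqrt\sigma\geq\alpha^2\tau/(2L)$.

Let $\tau=0$. Comparison with the unweighted norm gives $K_{\cE}\leq2d(n+1)\beta^2$, and hence the upper bound in (\ref{sig}). Here $\Phi^\#(z)=z^n\overline{\Phi(1/\bar z)}$. Divide (\ref{cd}) by $1-|z|^2$ and let $z$ tend radially to the circle. With $\Phi'=\partial\Phi/\partial z$, the limit is
$$
n\alpha^2\leq\re\bigl[\Phi^*(n\Phi-2z\Phi')\bigr].
$$
Bernstein's inequality for $e^{-jnx/2}\Phi(e^{jx})$, which has exponential type at most $n/2$, gives $\|n\Phi-2z\Phi'\|\leq n\max\sqrt\sigma$. So $\alpha^4\leq\sigma\max\sigma$, and the lower bound in (\ref{sig}) follows. \qed

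\head{Lemma 6} The coefficients of $C$, as a polynomial in $\lambda$, belong to $\cK$. If $\tau>0$, they belong to $\cU$. On the imaginary axis, $\re(C\bar A)=\sigma$.

\head{Proof} The coefficients are linear combinations of values of $C$, so we may fix $\lambda$. Since $\sigma$ is bounded, $C\in\cH^2$ and $C\bar A+\bar CA=2\sigma$ almost everywhere. Hence
$$
C^\#=\frac1A\Bigl(\frac1d\sum_{i=1}^{2d}F_iF_i^\#-CA^\#\Bigr)\in\cH^2,
$$
so that $C\in\cK$.

Let $\tau>0$. By Lemma 4 and its proof, $\sigma/|A|^2$ is the sum of a real function in $\cW_{\mathbb R}$ and a real function in $L^2(d\omega)$. These are the real parts of functions in $\cW_{[0,\infty)}$ and $\cH^2_+$, respectively. A function in $\cH^2$ is determined by its real part up to a constant, so $S[\sigma/|A|^2]\in\cW_{[0,\infty)}+\cH^2_+$. The same holds for $C$, since $A$ is bounded and $A-A^\infty\in\cH^2_+$. Using $(-1)^n\theta-e^{-\tau s}\in\cH^2_+$ and $\cH^2_+=\cN\oplus\theta\cH^2_+$, we can write
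$$
C=C_1+\theta C_2,\qquad C_1\in\cU,\quad C_2\in\cW_{(0,\infty)}+\cH^2_+ .
$$
Then $\theta C_2\in\cK$, so both $C_2$ and $\overline{C_2}$ are in $\cH^2$, and $C_2$ is constant. It tends to zero as $s\to+\infty$, so $C=C_1\in\cU$.

In both cases $C$ and $\sigma$ are continuous on the axis. The identity $\re(C\bar A)=\sigma$ therefore holds at every frequency. \qed

\medskip
We can now combine the lemmas.

\head{Proof of Theorem 1, (i)$\Rightarrow$(ii)} By Lemmas 3, 5 and 6, $C$ is real, has degree at most $d-1$ in $\lambda$, and satisfies $\re(C\bar A)\geq\delta>0$ on the axis. If $\tau=0$, then $c=(1+s)^nC$ is the required polynomial.

Let $\tau>0$. Let $\cD$ be the span of the functions $e^{-ts}/(1+s)^k$ with $0\leq t\leq\tau$ and $0\leq k\leq n$. Let $\cD_0$ be the span of $1$ and those with $k\geq1$. Multiplication by $(1+s)^n$ turns real elements of $\cD$ into members of $Q^n_\tau$ with point delays, and real elements of $\cD_0$ into retarded ones.

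The uniform closure of $\cD_0$ on the axis contains $\cN$. Indeed, the second term of (\ref{N}) is in $\cD_0$. In the first term we may assume, by approximation in $L^1$, that $g$ is smooth. Integration by parts then writes it as $(1+s)^{-1}\int e^{-ts}d\eta(t)$, with $\eta$ a finite measure on $[0,\tau]$. Moving the mass of $\eta$ to a grid of mesh $\varepsilon$ changes this function by at most $\varepsilon\|\eta\|\,|\omega|/|1+j\omega|\leq\varepsilon\|\eta\|$.

It follows that the closure of $\cD$ contains $\cU$. Approximate the coefficients of $C$ by elements of $\cD$, and make them real by the operation $f(s)\mapsto\frac12(f(s)+\overline{f(\bar s)})$. A sufficiently close approximation, multiplied by $(1+s)^n$, satisfies (\ref{pos}).

Suppose finally that $a$ is retarded. Then $\Gamma=\tau\mathbb Z$, the function $A^\infty=a_n(\lambda)$ does not depend on $s$, and
$$
C=\gamma_0(\lambda)+\gamma_1(\lambda)e^{-\tau s}+N(s,\lambda).
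$$
Here $\gamma_0,\gamma_1$ are real polynomials and $N$ has coefficients in $\cN$; all three have degree at most $d-1$. As $|\omega|\to\infty$, we have $N\to0$ and $A\to a_n$ uniformly in $\lambda$. Taking the limit along $e^{-j\tau\omega}=\pm1$ gives $\gamma_0a_n-|\gamma_1a_n|\geq\delta$.

Let $C_\varepsilon$ be obtained by replacing $e^{-\tau s}$ in the middle term by $\varepsilon^{-1}\int_{\tau-\varepsilon}^\tau e^{-ts}dt$. This function lies in $\cN$, has modulus at most one on the axis, and tends to $e^{-\tau s}$ locally uniformly. So $\re(C_\varepsilon\bar A)\geq\delta/2$ outside a bounded frequency interval independent of $\varepsilon$, and also inside it when $\varepsilon$ is small. The coefficients of $C_\varepsilon$ lie in $\mathbb C+\cN$, so they can be approximated from $\cD_0$. This gives a retarded numerator with point delays. \qed

\head{Proof of Theorem 2} Take $c=(1+s)^nC$. Then $\re(c/a)=\sigma/|A|^2$, and (a) follows from (\ref{sig}).

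For (b), stability of the segment shows that $b/a$ omits $(-\infty,0]$ on the closed right half plane, including infinity. So $r=\sqrt{b/a}$ has positive real part there. On the axis,
$$
\re(h\bar a)=|a|^2\re r>0,\qquad\re(h\bar b)=|a|^2|r|^2\re r>0 .
$$
Put $\zeta=(1+jx)/(1-jx)$, so that $\lambda=1/(1+x^2)$, $|1+\zeta|^2=4\lambda$ and $|1-\zeta|^2=4(1-\lambda)$. At each frequency,
$$
\int\frac{|1+\zeta|^2\,dm(\zeta)}{|(1-\lambda)a+\lambda b|^2}
=\frac4{\pi|a|^2}\int_{\mathbb R}\frac{dx}{(x^2+r^2)(x^2+\bar r^2)}=\frac2{\re(h\bar b)} .
$$
Exchanging $a$ and $b$ leaves $h$ unchanged, so the integral with $|1-\zeta|^2$ equals $2/\re(h\bar a)$.

For $d=1$, the subspaces $(1\pm\zeta)\cK$ are the eigenspaces of $R$, and hence are orthogonal. Therefore
$$
\frac{(1+\zeta)p_b}{\sqrt2\,(1+s)^n},\qquad\frac{(1-\zeta)p_a}{\sqrt2\,(1+s)^n}
$$
is an orthonormal basis of $\cF$. Lemma 6 now reads
$$
\re\bigl[c\,\overline{((1-\lambda)a+\lambda b)}\bigr]=(1-\lambda)|p_a|^2+\lambda|p_b|^2 ,
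$$
which is (\ref{closed}). If $c_1$ is the difference of two real solutions of either equation, then $c_1/v$ is bounded and analytic with zero real part on the axis. It is an imaginary constant that is real at $s=1$, so $c_1=0$. The lower bound in (a) forces $\deg c=n$. \qed

\head{Proof of Theorem 3} (a) Take
$$
a(s,\lambda)=(s^2+\varepsilon s+\tfrac12+\lambda)^d(1+s)^{n-2d},\qquad\varepsilon>0,
$$
which is Hurwitz for all $\lambda\in[0,1]$. At $s=j$ the quadratic factor equals $\lambda-\frac12+j\varepsilon$. For small $\varepsilon$, the argument of $a(j,\lambda)$ thus changes by more than $(d-1)\pi$ over $[0,1]$. If (\ref{pos}) holds, the argument of $c(j,\lambda)/a(j,\lambda)$ changes by less than $\pi$. But $c(j,\lambda)$ has at most $d-2$ linear factors, none vanishing on $[0,1]$, so its argument changes by at most $(d-2)\pi$. This is a contradiction.

(b) Choose an integer $N$ with $N(1-\tau'/\tau)>n+2$, and put $\ell=\tau/N$. For $0<\rho<1$ and $0<\varepsilon<\ell$, let
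$$
a(s)=(1+s)^n\bigl(1-\rho g(s)\bigr)^N,\qquad g(s)=\frac1\varepsilon\int_{\ell-\varepsilon}^{\ell}e^{-ts}\,dt .
$$
Since $|g|\leq1$ on $\re s\geq0$, and $(1+s)g$ is the transform of a finite measure on $[0,\ell]$, the function $a$ is a retarded member of $H^n_\tau$. On the interval $\pi/2\leq\ell\omega\leq3\pi/2$, the argument of $a/(1+s)^n$ has a net decrease that tends to $N\pi/2$ as $\rho\to1$ and $\varepsilon\to0$.

Suppose $c\in Q^n_{\tau'}$ and $c/a$ is SPR. By Property 1, $e^{-\tau's}c(-s)/c(s)$ is bounded and analytic on $\re s\geq0$, with modulus one on the axis. Its argument is therefore nonincreasing in $\omega$, which means that $\arg c(j\omega)+\tau'\omega/2$ is nondecreasing. On the interval above, the argument of $c/(1+s)^n$ thus decreases by at most $N\pi\tau'/(2\tau)+n\pi/2$. The argument of $c/a$ changes by less than $\pi$. So the argument of $a/(1+s)^n$ decreases by at most
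$$
\frac\pi2\Bigl(\frac{N\tau'}\tau+n+2\Bigr)<\frac{N\pi}2 .
$$
This fails when $\rho$ is close to $1$ and $\varepsilon$ is small. \qed

\head{Remark 1} The geometric mean $h$ lies halfway in phase between $a$ and $b$, so it is a common numerator, though in general an irrational one. Choosing a filter by its phase is a classical idea; see \cite{ADK90}. Theorem 2(b) reduces $h$ to a polynomial of order $n$ without losing either inequality. The computation needs $n+1$ moments of one weight and two linear systems of size $n+1$, with no search and no small parameter.

\head{Remark 2} The numerator of Theorem 2(b) is also optimal in the sense of entropy. The Bernstein--Szeg\H{o} approximation theorem \cite[Section 1.7]{Sim05} says that a positive weight on the circle and $1/|\phi_n|^2$, where $\phi_n$ is its $n$th orthonormal polynomial, have the same Fourier coefficients of orders $-n,\dots,n$. In the variable $z$, the function $p_v/(1+s)^n$ is, up to sign, the reversal of such a $\phi_n$. So every real polynomial $\tilde c$ of degree at most $n$ satisfies
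$$
\sum_{v=a,b}\int\frac{\re(\tilde c/v)}{\re(c/v)}\,dm
=\sum_{v=a,b}\int\frac{\re(\tilde c\bar v)}{\re(h\bar v)}\,dm
=2\re\int\frac{\tilde c}h\,dm=\frac{2\tilde c(1)}{h(1)} .
$$
Taking $\tilde c=c$ gives $c(1)=h(1)$. The inequality $\log x\leq x-1$ then shows that $c$ is the unique maximizer of $\int[\log\re(\tilde c/a)+\log\re(\tilde c/b)]\,dm$ among the common SPR numerators of order $n$ with $\tilde c(1)=h(1)$.

\head{Remark 3} For $\tau=0$ the construction is carried out in the variable $z$, so it applies directly in discrete time. If a real polynomial $A(z,\lambda)$ of degrees at most $(n,d)$ has no zero for $|z|\leq1$, $\lambda\in[0,1]$, then (\ref{defC}) is a real polynomial of degrees at most $(n,d-1)$ with $\re(C/A)>0$ there.

\head{Remark 4} The restriction to one parameter cannot simply be dropped. An interval family is affine on a box of parameters, and stable monic interval families without a fixed numerator of order $n$ exist for every $n\geq10$ \cite{XDJ27}.

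\section{Conclusions}

A stable family in $Q^n_\tau$ of degree $d$ in one real parameter has an SPR numerator in $Q^n_\tau$ of degree at most $d-1$. The segment theorem therefore holds for the retarded and neutral time-delay systems of the form (\ref{qp}), and it is the first case of a statement about polynomial curves. In general neither the parameter degree nor the delay bound can be improved. Without delays, the numerator is given by the formula (\ref{defC}), which reduces to (\ref{closed}) for segments, and its margin is bounded explicitly. With delays, the proof does not bound the number of point delays in the numerator, and it does not show that they can be taken from those of the given family. These two questions remain to be studied.

\end{document}
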